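\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zs}{z^\star}

\begin{document}

\title{Competing Networks Below the $O(\mu)$ Error Floor: The Optimal Trade-Off Between Accuracy and Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two networked teams play a stochastic game whose equilibrium may change without notice. Diffusion learning with step size $\mu$ is known to forget its past in about $1/\mu$ iterations and to settle at a mean-square error of order $\mu$. We show that these two quantities can be separated. With the same cost per iteration and a settling time of the same order, the steady-state error can be made $O(\mu^q)$ for any fixed $q$. More generally, we give a diffusion algorithm with any prescribed steady-state error $\varepsilon$. After a latency logarithmic in $1/\varepsilon$, its error $n$ iterations past a change is of order $\ln(1/(n\varepsilon))/n$, until it reaches the floor. The result covers general-sum games on weak cross-team subgraphs, unbounded gradient disagreement, and noise with only two moments. It is optimal up to an absolute constant on every network, even among centralized procedures. For sub-Gaussian noise we also determine the exact leading constant.
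\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{constant} step size lets a network keep learning when its environment changes, at the price of a persistent error. We ask how much of this price is unavoidable when two networks compete. The problem, taken from \cite{vlaski,zhao}, is
\begin{subequations}\label{eq:game}
\begin{align}
\min_{x\in\mathbb R^{M_1}} J^{(1)}(x,y)&\triangleq\sum_{k\in\N^{(1)}}p_kJ_k(x,y)\\
\min_{y\in\mathbb R^{M_2}} J^{(2)}(x,y)&\triangleq\sum_{k\in\N^{(2)}}p_kJ_k(x,y).
\end{align}
\end{subequations}
The teams $\N^{(1)},\N^{(2)}$ partition $K$ agents, and the weights $p_k>0$ add up to one in each team. Agent $k$ learns about its risk $J_k(x,y)=\E Q_k(x,y;\xi_k)$ through one new sample per iteration. We write $z=[x;y]$ and $F=[\nabla_xJ^{(1)};\nabla_yJ^{(2)}]$.

Zhao, Cai and Sayed \cite[Theorem 1]{zhao} analyze two diffusion algorithms: \textbf{ATC-ITC} for zero-sum games on weak cross-team subgraphs, and \textbf{ATC-C} for general games on strong ones. They assume strong monotonicity, Lipschitz gradients, and uniform bounds on gradient disagreement and noise variance. They prove that the mean-square distance to the Nash equilibrium contracts by a factor $1-\Theta(\mu)$ per iteration, down to a floor of $O(\mu)$.

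Both orders are exact for those algorithms (Section~\ref{sec:ex}). A floor of $\varepsilon$ therefore costs order $1/\varepsilon$ iterations merely to halve the error after a change. A vanishing step size removes the floor, but its reaction time grows without bound. We reduce the reaction time to $O(\ln(1/\varepsilon))$ and determine the best possible error during the recovery.

\subsection{Related works}

Competing diffusion was introduced in \cite{vlaski}. After \cite{zhao}, the work \cite{shashkov} gave moment stability and mean-square-deviation analyses for it, and \cite{perng} established moment stability for several teams. The work \cite{zhao26} scales the inference step to balance speed against accuracy; we rely on the account of it in \cite{wei}, which computes the resulting bias in quadratic zero-sum games. These works study a single recursion with a fixed step size, whose noise floor remains tied to its rate of forgetting.

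Running fast and slow filters side by side is a familiar device in adaptive filtering \cite{arenas} and in cooperative diffusion \cite{jin}. Geometric families of learners are standard in online learning \cite{hs}. Selecting a scale by comparison with coarser ones is Lepski's method \cite{lepski}. The work \cite{huang} develops this principle for centralized risk minimization under non-stationarity, and obtains regret that is optimal up to logarithmic factors with light-tailed noise. In our question the logarithm is the quantity to be determined, and there is neither a common objective nor a central processor.

We borrow three further tools. The vector median is due to \cite{ny}; see also \cite{hsu}. Starting each scale from the preceding one follows epoch methods \cite{hk}. Our lower bound is a constrained risk argument of the type in \cite{brown}, and it parallels Lorden's bound on detection delay \cite{lorden}.

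\subsection{Contributions}
\begin{enumerate}
\item We prove an explicit finite-time version of \cite[Theorem 1]{zhao} for the worst agent (Theorem~\ref{th:base}). It needs no zero-sum structure, strong subgraph, bounded disagreement or bounded variance. Its qualitative content overlaps with \cite{shashkov,perng}; the explicit conditional form is what we need later.
\item Our main result (Theorem~\ref{th:main}) keeps the rate $1-\Theta(\mu)$ and makes the floor arbitrarily small, under the same weak assumptions. A simplified algorithm reaches $O(\mu^q)$ with one gradient and one exchange per iteration (Corollary~\ref{cor:cheap}).
\item We prove a matching lower bound (Theorem~\ref{th:low}). For sub-Gaussian noise we attain its leading constant (Theorem~\ref{th:sharp} and Corollary~\ref{cor:exact}).
\end{enumerate}

\noindent\textbf{Notation:} For a stack $U=\mathrm{col}\{u_k\}$ of one vector per agent, $|U|\triangleq\max_k\|u_k\|$. The matrix norm $\|\cdot\|_\infty$ is the largest absolute row sum, $\mathbb I$ is an indicator, and $a_+=\max\{a,0\}$.

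\section{Network Model and Algorithms}

\subsection{Network Model}

We use the model of \cite{zhao}. Team $t$ mixes its own strategy with a combination matrix $A^{(t)}$. Estimates of the opposing strategy are mixed with an inference matrix
\[
C=\begin{bmatrix}C^{(1)}&C^{(12)}\\ C^{(21)}&C^{(2)}\end{bmatrix}.
\]
The nonnegative entries $a^{(t)}_{\ell k}$ and $c_{\ell k}$ weight what agent $k$ receives from agent $\ell$. The cross-team subgraph is \emph{strong} when every agent hears an opponent. It is \emph{weak} when at least one agent per team does.

\subsection{Algorithm Development}

\textbf{The basic recursion}: Agent $k$ holds $z_{k,i}=[x_{k,i};y_{k,i}]$ and forms a direction $\widehat g_{k,i}(z)$ from its $i$th sample. The block of $\widehat g_{k,i}$ for the agent's own team is its stochastic gradient. The other block is an arbitrary inference direction and may be zero. For $k\in\N^{(1)}$,
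\begin{align*}
[\phi^x_{k,i};\phi^y_{k,i}]&=z_{k,i-1}-\mu\widehat g_{k,i}(z_{k,i-1})\\
x_{k,i}&=\sum_{\ell\in\N^{(1)}}a^{(1)}_{\ell k}\phi^x_{\ell,i}\\
y_{k,i}&=\sum_{\ell\in\N^{(2)}}c_{\ell k}y_{\ell,i}+\sum_{\ell\in\N^{(1)}}c_{\ell k}\phi^y_{\ell,i}
\end{align*}
and Team 2 acts symmetrically. The inference direction $-\widehat{\nabla_yJ}_k$ gives \textbf{ATC-ITC}. The choice $C^{(1)}=C^{(2)}=0$ gives \textbf{ATC-C}. In stacked form,
\begin{equation}\label{eq:rec}
Z_i=\W(Z_{i-1}-\mu\widehat G_i)
\end{equation}
where $\W$ applies the following matrices to the $x$ and $y$ blocks:
\begin{align*}
W_x&=\begin{bmatrix}A^{(1)}&A^{(1)}C^{(12)}\\0&C^{(2)}\end{bmatrix}^{\top}\\
W_y&=\begin{bmatrix}C^{(1)}&0\\A^{(2)}C^{(21)}&A^{(2)}\end{bmatrix}^{\top}.
\end{align*}

\textbf{Median-then-project}: We run copies of \eqref{eq:rec} at levels $j=0,\dots,m$, each four times slower than the one before. Every level supplies a ball that should contain the equilibrium. The slowest estimate is projected onto these balls in turn.

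A fast level must rarely miss the equilibrium, since its misses would spoil the floor. A single iterate is not reliable enough when the noise has only two moments. We therefore center each ball at a median over time.

\begin{definition}[\textbf{Median} \cite{ny,hsu}]
Given $2h-1$ points, assign to each the radius of the smallest closed ball around it that contains $h$ of the points. The median is the first point with the least radius.
\end{definition}

The parameters, in terms of constants $\nu,v$ defined below, are
\begin{equation}\label{eq:par}
T=\Big\lceil\frac{11}{\mu\nu}\Big\rceil,\quad h_j=m-j+1,\quad r_j=\frac{150}{2^j}\sqrt{\frac{\mu v}{\nu}}.
\end{equation}
Level $j$ works in \emph{frames} of $\Lambda_j=(2h_j-1)4^jT$ iterations. Let $\Pi_{k,j}$ be the projection onto the ball of radius $r_j$ around agent $k$'s current center $o_{k,j}$.

\begin{algorithm}
\caption{\textbf{A}dapt-then-\textbf{C}ombine and \textbf{M}edian-then-\textbf{P}roject (\textbf{ATC-MP})}
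\begin{algorithmic}[1]
\STATE \textbf{Initialize:} all iterates and centers at $0$
\FOR{$i=1,2,\dots$}
\FOR{$j=0,\dots,m$}
\STATE If $2^j$ divides $i$, level $j$ takes one step of \eqref{eq:rec} with step size $2^{-j}\mu$, averaging the directions from the last $2^j$ samples.
\STATE If $4^jT$ divides $i$, each agent stores its level-$j$ iterate.
\IF{$\Lambda_j$ divides $i$}
\STATE Agent $k$ sets $o_{k,j}$ to the median of its $2h_j-1$ stored points and erases them.
\STATE If $j\ge1$, it resets its level-$j$ iterate to $o_{k,j-1}$.
\ENDIF
\ENDFOR
\STATE Agent $k$ outputs $\widehat z_{k,i}=\Pi_{k,0}\circ\cdots\circ\Pi_{k,m-1}(o_{k,m})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All levels share the same samples. Per iteration, an agent draws one sample, evaluates $m+1$ directions, and makes fewer than two exchanges on average. Medians and projections are local. Level $0$ is never reset, and we call it the \emph{pilot}.

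\section{Convergence Analysis}

We measure adaptation by the error after an arbitrary past.

\begin{definition}[\textbf{Stationary window}]
Iterations $i_0+1,\dots,i_0+n$ form a stationary window if their samples come from one game that satisfies the assumptions below. Nothing is assumed about earlier iterations, and the agents do not know $i_0$.
\end{definition}

Let $\F_i$ contain all randomness up to iteration $i$, and let $\E_0=\E[\,\cdot\mid\F_{i_0}]$. With $\zs$ the equilibrium of the current game, $R\triangleq\max_k\|z_{k,i_0}-\zs\|$ is the error of the pilot when the window opens.

\subsection{Assumptions}

\begin{assumption}[\textbf{Network}]\label{as:net}
Each $A^{(t)}$ is primitive and left-stochastic, with Perron vector $p^{(t)}=\mathrm{col}\{p_k\}_{k\in\N^{(t)}}$. The matrix $C$ is left-stochastic, and each $C^{(t)}$ has spectral radius less than one.
\end{assumption}

Let $\pi_x=[p^{(1)};0]$ and $\pi_y=[0;p^{(2)}]$. For $w\in\{x,y\}$, the matrix $W_w$ is row-stochastic and $\pi_w^\top W_w=\pi_w^\top$. Its triangular form shows that $1$ is a simple eigenvalue and that all others lie inside the unit circle. Hence there is a least integer $\tau\ge1$ with
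\begin{equation}
\|W_w^\tau-\one\pi_w^\top\|_\infty\le\tfrac12,\qquad w\in\{x,y\}.
\end{equation}

\begin{assumption}[\textbf{Game}]\label{as:game}
There are $\zs$ and $\nu>0$ such that $F(\zs)=0$ and $F(z)^\top(z-\zs)\ge\nu\|z-\zs\|^2$ for all $z$. The map $F$ and the mean directions $g_k(z)=\E\,\widehat g_{k,i}(z)$ are $L$-Lipschitz.
\end{assumption}

Each team's cost then increases along every ray of unilateral deviations from $\zs$, and $F$ has no other zero. So $\zs$ is the unique Nash equilibrium. We let $G$ be any upper bound on $\max_k\|g_k(\zs)\|$.

\begin{assumption}[\textbf{Gradient noise}]\label{as:noise}
For $\F_{i-1}$-measurable $z$, the noise $s_{k,i}=\widehat g_{k,i}(z)-g_k(z)$ satisfies $\E[s_{k,i}\mid\F_{i-1}]=0$ and
\[
\E[\|s_{k,i}\|^2\mid\F_{i-1}]\le\sigma_k^2+\beta_k^2\|z-\zs\|^2
\]
with $\sigma_k>0$. We enlarge $L$, if needed, so that $\sum_k\beta_k^2\le L^2$.
\end{assumption}

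Put $\sigma^2=\sum_k\sigma_k^2$, $H=G+\sigma$ and $\kappa=L/\nu$. If the agents' noises are conditionally independent, put
\begin{equation}
v\triangleq\sum_kp_k^2\sigma_k^2 .
\end{equation}
Otherwise put $v\triangleq\sum_kp_k\sigma_k^2$.

Both cases of \cite[Theorem 1]{zhao} are covered. There $C^{(t)}$ is either zero or irreducible with a column sum below one. In the notation of that paper one can take $L=2L_f$ and $\beta_k=0$, with $\sigma_k^2$ equal to twice its variance bound.

\subsection{Main Results}

We begin with a single recursion.

\begin{theorem}[\textbf{Mean-square stability}]\label{th:base}
Let Assumptions \ref{as:net}--\ref{as:noise} hold and $\mu\le\bar\mu\triangleq\nu/(1000L^2\tau)$. On every stationary window, \eqref{eq:rec} satisfies
\begin{multline}\label{eq:base}
\E_0\max_k\|z_{k,i_0+n}-\zs\|^2\\
\le100e^{-\mu\nu n}R^2+\frac{3\mu v}{\nu}+(200\mu\kappa\tau H)^2 .
\end{multline}
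\end{theorem}

The proof is in Appendix~\ref{ap:base}. Taking the inference direction to be zero covers general-sum games on weak subgraphs, without the access to opponents' gradients required in \cite[Corollary 1]{zhao}. The next theorem is our main result.

\begin{theorem}[\textbf{Recovery with an arbitrary floor}]\label{th:main}
Let Assumptions \ref{as:net}--\ref{as:noise} hold, let $m\ge0$ be any integer, and let
\begin{equation}\label{eq:mu}
\mu\le\min\Big\{\bar\mu,\ \frac{v}{\nu(200\kappa\tau H)^2}\Big\}.
\end{equation}
Put $N=4^m/(\mu\nu)$ and $\bar n=\min\{n,N\}$. On every stationary window of length $n\ge n_0\triangleq16T(m+1)$, \textbf{ATC-MP} satisfies
\begin{multline}\label{eq:main}
\E_0\max_k\|\widehat z_{k,i_0+n}-\zs\|^2\\
\le c\,e^{-\mu\nu n/2}R^2+c\,\frac{v}{\nu^2}\,\frac{1+\ln(N/\bar n)}{\bar n}
\end{multline}
where $c$ is an absolute constant. In particular, the steady-state error is at most $cv/(\nu^2N)=c\,4^{-m}\mu v/\nu$.
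\end{theorem}

The proof is in Appendix~\ref{ap:main}. Neither the range \eqref{eq:mu} nor the exponential rate depends on $m$. Each added level divides the floor by four and adds $O(1/(\mu\nu))$ to the latency $n_0$. The mixing time and the heterogeneity enter only through \eqref{eq:mu}.

Two recursions suffice if the intermediate part of \eqref{eq:main} is not needed.

\begin{corollary}[\textbf{Same cost per iteration}]\label{cor:cheap}
In the setting of Theorem~\ref{th:main}, fix $q\ge1$ and let $m=\lceil(q-1)\log_4(1/(\mu\nu))\rceil$. On odd iterations run level $0$ of \textbf{ATC-MP} alone. On even iterations run \eqref{eq:rec} with step size $4^{-m}\mu$. Let $\widehat z_{k,i}$ be the image of the slow iterate under $\Pi_{k,0}$. Then, for $n\ge2n_0$,
\[
\E_0\max_k\|\widehat z_{k,i_0+n}-\zs\|^2\le c\,e^{-\mu\nu n/4}R^2+c\,\mu v/\nu
\]
and, if the game stays fixed,
\begin{equation}
\limsup_{i\to\infty}\E_0\max_k\|\widehat z_{k,i}-\zs\|^2\le c\,(\mu\nu)^q\,v/\nu^2 .
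\end{equation}
\end{corollary}

Here $n_0=O(q\ln(1/(\mu\nu))/(\mu\nu))$. For fixed $q$, this is the order of the time that the bound of \cite{zhao} needs to bring a unit error down to its floor. The floor itself drops from $O(\mu)$ to $O(\mu^q)$.

For the converse we use the \emph{Gaussian games}. Here $M_1=M_2=1$, the inference directions are zero, and
\begin{equation}\label{eq:gauss}
Q_k=\tfrac\nu2(w-\xi_k)^2,\qquad \xi_k\sim\mathrm{Normal}(\alpha_k,\sigma_k^2/\nu^2)
\end{equation}
where $w$ is the variable of agent $k$'s team. Samples are independent over agents and time. These games satisfy our assumptions with $L=\nu$, as well as the cost and noise assumptions of \cite{zhao}. Let
\[
v_\star\triangleq\max_t\sum_{k\in\N^{(t)}}p_k^2\sigma_k^2\in[v/2,v].
\]

\begin{theorem}[\textbf{Lower bound}]\label{th:low}
Let $\widehat z_i$ be any function, possibly randomized, of all agents' samples up to time $i$. Suppose that $\limsup_i\E\|\widehat z_i\|^2\le\varepsilon$ when all $\alpha_k=0$. Let $n$ satisfy $\lambda\triangleq\ln(v_\star/(2\nu^2n\varepsilon))\ge1$. There is a Gaussian game with
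\begin{equation}\label{eq:hard}
\|\zs\|^2\le\frac{2\lambda v_\star}{\nu^2n},\qquad\max_k\|g_k(\zs)\|^2\le\frac{2\lambda\sigma^2}{n}
\end{equation}
such that, if it replaces the zero-mean game after any sufficiently late time $i_0$,
\begin{equation}\label{eq:low}
\big(\E\|\widehat z_{i_0+n}-\zs\|^2\big)^{1/2}\ge\sqrt{\frac{v_\star}{\nu^2n}}\Big(\sqrt{2\lambda}-\sqrt{\ln\lambda}-2\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{ap:low}. For the floor $\varepsilon=cv/(\nu^2N)$ we have $\lambda=\ln(N/n)-O(1)$. When $n\ge n_0$, the hard game admits $G=\sigma$. So the second term of \eqref{eq:main} is optimal up to an absolute constant, simultaneously for all $n$ from $n_0$ to a fixed fraction of $N$.

The constant in \eqref{eq:low} is attained when the noise has light tails. Write $S_i=\mathrm{col}\{s_{k,i}\}$ and
\[
s_{c,i}\triangleq\Big[\sum_{k\in\N^{(1)}}p_ks^x_{k,i};\ \sum_{k\in\N^{(2)}}p_ks^y_{k,i}\Big].
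\]

\begin{assumption}[\textbf{Sub-Gaussian noise}]\label{as:sg}
The noise is conditionally centered. For some $\varsigma$, all $u$, and all $\F_{i-1}$-measurable query points,
\begin{align*}
\E[\exp(u^\top s_{c,i})\mid\F_{i-1}]&\le\exp(v_\star\|u\|^2/2)\\
\E[\exp(|S_i|^2/\varsigma^2)\mid\F_{i-1}]&\le2 .
\end{align*}
\end{assumption}

The Gaussian games satisfy this assumption for large enough $\varsigma$.

\begin{theorem}[\textbf{Sharp recovery}]\label{th:sharp}
Let Assumptions \ref{as:net}, \ref{as:game}, \ref{as:sg} hold, $\mu\le\bar\mu$ and $\eta\in(0,1)$. There is $c_\eta$, depending only on $\eta,\mu,\nu,L,\tau,G,v_\star,\varsigma$, with the following property. For each $N\ge c_\eta$, the variant of \textbf{ATC-MP} in Appendix~\ref{ap:sharp} runs at most $c_\eta\ln N$ recursions at a time. On every stationary window with $n\ge c_\eta$ it satisfies
\begin{multline}\label{eq:sharp}
\big(\E_0\max_k\|\widehat z_{k,i_0+n}-\zs\|^2\big)^{1/2}\\
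\le(1+\eta)\sqrt{\frac{2v_\star\ln(N/\bar n)}{\nu^2\bar n}}+\frac{c_\eta}{\sqrt{\bar n}}+c_\eta e^{-n/c_\eta}R .
\end{multline}
\end{theorem}

To combine the last two theorems, fix a network and the constants $\nu\le L$, $G>0$, $v_\star$ and $\varsigma$, with $\varsigma$ large enough for \eqref{eq:gauss}. Consider all scalar-strategy games with $\|\zs\|\le1$ that satisfy Assumptions \ref{as:game} and \ref{as:sg}. Call a procedure $\varepsilon$-accurate if its steady-state error is at most $\varepsilon$ in each of them. Define
\[
\mathcal E(n,\varepsilon)=\inf\,\sup\,\limsup_{i_0\to\infty}\E\max_k\|\widehat z_{k,i_0+n}-\zs\|^2 .
\]
The infimum is over $\varepsilon$-accurate procedures. The supremum is over the two games in force before and after $i_0$.

\begin{corollary}[\textbf{Exact trade-off}]\label{cor:exact}
If $n\to\infty$, $n\varepsilon\to0$ and $\ln(1/\varepsilon)=o(n)$, then
\begin{equation}
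\mathcal E(n,\varepsilon)=(2+o(1))\,\frac{v_\star}{\nu^2n}\,\ln\frac1{n\varepsilon}.
\end{equation}
This holds whether the procedures are confined to the network or are centralized.
\end{corollary}

\begin{proof}
By \eqref{eq:hard}, the hard game eventually belongs to the class, so \eqref{eq:low} gives the lower bound. For the upper bound, use Theorem~\ref{th:sharp} with $N=c_\eta^2/\varepsilon$, which makes the algorithm $\varepsilon$-accurate. Assumption~\ref{as:sg} implies Assumption~\ref{as:noise} with $\sigma_k=\varsigma$ and $\beta_k=0$. Theorem~\ref{th:base}, applied to the earlier game, then bounds $\limsup_{i_0}\E R^2$ uniformly. The last two terms of \eqref{eq:sharp} are thus negligible, and $\eta$ is arbitrary.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Gaussian Game: The Limit of a Single Step Size}

Let $z_{c,i}=[\sum_{k\in\N^{(1)}}p_kx_{k,i};\sum_{k\in\N^{(2)}}p_ky_{k,i}]$ be the centroid. In the game \eqref{eq:gauss}, for every network and inference rule, \eqref{eq:rec} gives
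\[
z_{c,i}-\zs=(1-\mu\nu)(z_{c,i-1}-\zs)-\mu s_{c,i}.
\]
The steady-state centroid error is $\mu v/(\nu(2-\mu\nu))$, so a floor of $\varepsilon$ forces $\mu\le2\nu\varepsilon/v$. The mean error after a jump decays as $(1-\mu\nu)^n$. Halving it takes $\Omega(v/(\nu^2\varepsilon))$ iterations.

By contrast, fix $\mu$ and take $m=O(\ln(1/\varepsilon))$ in Theorem~\ref{th:main}. The floor is again $\varepsilon$, and any fixed accuracy is regained in $O(\ln(1/\varepsilon))$ iterations.

\subsection{Cournot Team Competition}

In the Cournot model of \cite[Section IV-A]{zhao}, the firms have quadratic risks with different Hessians, and the random perturbations multiply the production levels. The gradient disagreement and the noise variance are therefore unbounded, so the model lies outside \cite[Theorem 1]{zhao}. It satisfies Assumptions \ref{as:game} and \ref{as:noise} whenever $F$ is strongly monotone, as it is for the parameters used there. Theorems \ref{th:base} and \ref{th:main} apply with one cross-team link in each direction and no knowledge of the rivals' costs.

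\section{Conclusion}

Competing networks need not pay an $O(\mu)$ error to forget at rate $1-\Theta(\mu)$. A floor of $\varepsilon$ costs a factor $\ln(1/(n\varepsilon))$ over the usual $1/n$ error during recovery, and a central processor can do no better. Our algorithms require bounds on the problem constants. We have not optimized the step-size range or the absolute constant in Theorem~\ref{th:main}, which is large. We leave open whether the full curve \eqref{eq:main} is attainable with one gradient per iteration.

\appendices

\section{Proof of Theorem \ref{th:base}}\label{ap:base}

\subsection{Key Lemmas}

Let $\Pc$ apply $\one\pi_x^\top$ and $\one\pi_y^\top$ to the two blocks, so that every entry of $\Pc Z_i$ is $z_{c,i}$. Note that $\Pc\W=\W\Pc=\Pc$. Put $\theta=1-1/(2\tau)$.

\begin{lemma}[\textbf{Mixing}]\label{le:mix}
$|\Pc U|\le\sqrt2|U|$, and $|(\W^n-\Pc)U|\le6\theta^n|U|$ for $n\ge0$.
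\end{lemma}
\begin{proof}
Each block of $\Pc U$ is a convex combination, which gives the first claim. The matrices $D_n=W_w^n-\one\pi_w^\top$ satisfy $D_aD_b=D_{a+b}$ and $\|D_n\|_\infty\le2$. Hence $\|D_n\|_\infty\le4\cdot2^{-n/\tau}\le4\theta^n$. Combining the two blocks costs a factor $\sqrt2$.
\end{proof}

Set $i_0=0$ and $R_i=\max_k\|z_{k,i}-\zs\|$. Write $\|\cdot\|_{L^2}$ for the root mean square under $\E_0$. Assumption~\ref{as:noise}, with independence or Jensen's inequality for the second line, gives
\begin{equation}\label{eq:nb}
\begin{aligned}
\E[|S_i|^2\mid\F_{i-1}]&\le\sigma^2+L^2R_{i-1}^2\\
\E[\|s_{c,i}\|^2\mid\F_{i-1}]&\le v+L^2R_{i-1}^2 .
\end{aligned}
\end{equation}
Apart from its zero mean, these are the only facts about the noise that we use. Define $e_i=\|z_{c,i}-\zs\|_{L^2}$, $u_0=6R$, and
\[
u_i=\theta u_{i-1}+6\mu(H+2L\|R_{i-1}\|_{L^2}).
\]
Since $\nu\le L$, we have $\mu\nu\tau\le\mu L\tau\le10^{-3}$.

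\begin{lemma}[\textbf{Consensus}]\label{le:cons}
We have $\||Z_i-\Pc Z_i|\|_{L^2}\le u_i$, hence $\|R_i\|_{L^2}\le e_i+u_i$. Moreover,
\begin{equation}\label{eq:u}
u_i^2\le\Big(1-\frac1{4\tau}\Big)u_{i-1}^2+288\tau\mu^2(H^2+4L^2e_{i-1}^2).
\end{equation}
\end{lemma}
\begin{proof}
Unrolling \eqref{eq:rec},
\begin{multline*}
Z_i-\Pc Z_i=(\W^i-\Pc)(Z_0-\one\otimes\zs)\\
-\mu\sum_{l=1}^i(\W^{i-l+1}-\Pc)\widehat G_l .
\end{multline*}
The Lipschitz property and \eqref{eq:nb} give $\||\widehat G_l|\|_{L^2}\le H+2L\|R_{l-1}\|_{L^2}$. Lemma~\ref{le:mix} now gives the first claim. As $12\mu L\le1/(4\tau)$,
\[
u_i\le\Big(1-\frac1{4\tau}\Big)u_{i-1}+6\mu(H+2Le_{i-1}).
\]
Square this using $((1-t)a+b)^2\le(1-t)a^2+b^2/t$ with $t=1/(4\tau)$.
\end{proof}

\begin{lemma}[\textbf{Centroid}]
\begin{equation}\label{eq:e}
e_i^2\le\Big(1-\frac{3\mu\nu}2+4\mu^2L^2\Big)e_{i-1}^2+\frac{7\mu L^2}{\nu}u_{i-1}^2+\mu^2v .
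\end{equation}
\end{lemma}
\begin{proof}
The vectors $\pi_x,\pi_y$ give zero weight to the inference blocks. Applying $\Pc$ to \eqref{eq:rec} therefore yields
\begin{equation}\label{eq:cent}
z_{c,i}=z_{c,i-1}-\mu\big(F(z_{c,i-1})+d_i+s_{c,i}\big)
\end{equation}
where $d_i$ is $\F_{i-1}$-measurable and $\|d_i\|\le\sqrt2L|Z_{i-1}-\Pc Z_{i-1}|$. Let $\tilde z=z_{c,i-1}-\zs$. Expand the square, and use Assumption~\ref{as:game}, \eqref{eq:nb}, and $2|\tilde z^\top d_i|\le\frac\nu2\|\tilde z\|^2+\frac2\nu\|d_i\|^2$:
\begin{multline*}
e_i^2\le\Big(1-\frac{3\mu\nu}2+2\mu^2L^2\Big)e_{i-1}^2+\Big(\frac{2\mu}\nu+2\mu^2\Big)2L^2u_{i-1}^2\\
+\mu^2v+2\mu^2L^2(e_{i-1}^2+u_{i-1}^2).
\end{multline*}
The claim follows from $2\mu^2\le\mu/\nu$.
\end{proof}

\subsection{Main Proof}

Let $\gamma=56\mu L^2\tau/\nu\le0.056$ and $V_i=e_i^2+\gamma u_i^2$. Add $\gamma$ times \eqref{eq:u} to \eqref{eq:e}. The coefficient of $e_{i-1}^2$ is at most $1-\frac32\mu\nu+69\mu^2L^2\tau\le1-\mu\nu$. The coefficient of $u_{i-1}^2$ is $\gamma(1-1/(8\tau))\le\gamma(1-\mu\nu)$. Hence
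\[
V_i\le(1-\mu\nu)V_{i-1}+\mu\nu\Gamma,\quad\Gamma\triangleq\frac{\mu v}\nu+16128(\mu\kappa\tau H)^2 .
\]
Since $V_0\le(2+36\gamma)R^2\le5R^2$, we get $e_i^2\le5(1-\mu\nu)^iR^2+\Gamma$. Next, \eqref{eq:u} implies
\[
u_i^2\le\Big(1-\frac1{4\tau}\Big)u_{i-1}^2+\frac{\Gamma}{56\tau}+\frac{e_{i-1}^2}{800\tau}.
\]
Induction gives $u_i^2\le36(1-\mu\nu)^iR^2+\Gamma/10$. Therefore
\[
\E_0R_n^2\le2e_n^2+2u_n^2\le82(1-\mu\nu)^nR^2+2.2\,\Gamma
\]
which implies \eqref{eq:base}.\hfill$\square$

\section{Proof of Theorem \ref{th:main} and Corollary \ref{cor:cheap}}\label{ap:main}

\subsection{Key Lemmas}

The points stored in a frame are dependent, and one large noise sample can corrupt many of them. The first lemma shows that their median still concentrates exponentially.

\begin{lemma}[\textbf{Median over time}]\label{le:med}
Let $\rho>0$. Let $a_0,\dots,a_{2h-1}\ge0$ be adapted to a filtration $(\mathcal G_s)$, with $\E[a_s^2\mid\mathcal G_{s-1}]\le\max\{a_{s-1},\rho\}^2/256$. The scalar median $a$ of $a_1,\dots,a_{2h-1}$ satisfies
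\[
\E[a^2\,\mathbb I\{a>\rho\}\mid\mathcal G_0]\le64^{-h}\max\{a_0,\rho\}^2 .
\]
\end{lemma}
\begin{proof}
Let $I_s$ count the indices $1\le l\le s$ with $a_l>\rho$, and let $U_s=256^{I_s}\max\{a_s,\rho\}^2$. Then
\[
\E[U_s\mid\mathcal G_{s-1}]\le256^{I_{s-1}}\big(\rho^2+256\,\E[a_s^2\mid\mathcal G_{s-1}]\big)\le2U_{s-1}.
\]
If $a>\rho$, take the last $s$ with $a_s\ge a$. For this index $I_s\ge h$, so $U_s\ge256^ha^2$. The expectation in question is thus at most $256^{-h}\sum_{s=1}^{2h-1}2^sU_0\le64^{-h}U_0$.
\end{proof}

\begin{lemma}[\textbf{Geometry}]\label{le:geo}
(a) If $h$ of $2h-1$ points are within $a$ of $\zs$, their median is within $3a$ of $\zs$.

(b) For any $z$,
\[
\|\Pi_{k,l}(z)-\zs\|\le\|z-\zs\|+(\|o_{k,l}-\zs\|-r_l)_+ .
\]

(c) For every $j\le m$,
\[
\|\widehat z_{k,i}-\zs\|\le r_j+\|o_{k,j}-\zs\|+\sum_{l<j}(\|o_{k,l}-\zs\|-r_l)_+ .
\]
\end{lemma}
\begin{proof}
(a) Each of the $h$ close points has radius at most $2a$, so the median does too. Its ball holds $h$ points, and one of them must be a close point.

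(b) Compare $\Pi_{k,l}(z)$ with $\Pi_{k,l}(\zs)$ and use nonexpansiveness.

(c) The point passed on by level $j$ lies in the ball of that level. Apply (b) to the remaining projections.
\end{proof}

\subsection{Main Proof}

Put $\varphi_l^2=4^{-l}\mu v/\nu$, $\rho_l=50\varphi_l=r_l/3$, and $\Theta=100e^{-\mu\nu n/2}R^2$.

\emph{Step 1: one frame.} Consider a level-$l$ frame inside the window. Let $a_0$ be the worst agent's error at its start, and $a_s$ the worst error at its $s$th storage time.

Averaging $2^l$ martingale differences divides the variance bounds of each $s_{k,i}$ and of $s_{c,i}$ by $2^l$. So \eqref{eq:nb} holds with $2^{-l}v$ in place of $v$. Between storage times, the level takes $2^lT$ steps of size $2^{-l}\mu$. Conditionally on the past up to the previous storage time, Theorem~\ref{th:base} and \eqref{eq:mu} give
\[
\E[a_s^2\mid\mathcal G_{s-1}]\le100e^{-11}a_{s-1}^2+4\varphi_l^2\le\frac{a_{s-1}^2+\rho_l^2}{512}.
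\]
Thus Lemma~\ref{le:med} applies to the scalar median $a^{(l)}$ of the frame. By Lemma~\ref{le:geo}(a), the centers produced by the frame satisfy
\begin{equation}\label{eq:ctr}
\max_k\|o_{k,l}-\zs\|\le3a^{(l)} .
\end{equation}

\emph{Step 2: the cascade.} Call a level-$0$ frame \emph{fresh} if it starts at or after $i_0+n/2$. Call a level-$l$ frame fresh if it starts from the centers of a fresh level-$(l-1)$ frame. Freshness depends only on the deterministic schedule. We claim that every fresh frame completed within the window satisfies
\begin{equation}\label{eq:X}
X_l\triangleq\E_0\big[(a^{(l)})^2\,\mathbb I\{a^{(l)}>\rho_l\}\big]\le64^{l-m}\rho_l^2+4^{-l}\Theta .
\end{equation}
For $l=0$, Theorem~\ref{th:base} gives $\E_0a_0^2\le\Theta+\rho_0^2$. Hence $X_0\le64^{-m-1}(2\rho_0^2+\Theta)$, which suffices.

For $l\ge1$, \eqref{eq:ctr} gives $a_0\le3a^{(l-1)}$, and $\rho_{l-1}=2\rho_l$. Lemma~\ref{le:med} then yields
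\[
X_l\le64^{l-m}\cdot\tfrac9{64}\,(4\rho_l^2+X_{l-1}).
\]
By induction $X_{l-1}\le\rho_l^2/16+4^{1-l}\Theta$, and \eqref{eq:X} follows. Since $\rho_l=2^{m-l}\rho_m$,
\begin{equation}\label{eq:sX}
\sqrt{X_l}\le4^{l-m}\rho_m+2^{-l}\sqrt\Theta .
\end{equation}

\emph{Step 3: choice of level.} Let $j\le m$ be the largest index with $16T4^jh_j\le n$. It exists because $n\ge n_0$. At any time, the latest completed level-$l$ frame began fewer than $2\Lambda_l$ iterations earlier. Also,
\[
2\sum_{l\le j}\Lambda_l\le4T4^j\sum_{s\ge0}4^{-s}(h_j+s)\le8T4^jh_j\le\frac n2 .
\]
So at time $i_0+n$ the centers of levels $0,\dots,j$ all come from fresh frames. By Lemma~\ref{le:geo}(c) and \eqref{eq:ctr},
\[
\max_k\|\widehat z_{k,i_0+n}-\zs\|\le6\rho_j+3\sum_{l\le j}a^{(l)}\,\mathbb I\{a^{(l)}>\rho_l\}.
\]
By Minkowski's inequality and \eqref{eq:sX}, the root mean square of the right side is at most $10\rho_j+6\sqrt\Theta$. No independence between levels is needed.

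It remains to bound $\varphi_j^2=4^{m-j}v/(\nu^2N)$. If $j=m$, it is at most $v/(\nu^2\bar n)$. Otherwise let $b=m-j\ge1$. Maximality of $j$ and $T\le12/(\mu\nu)$ give
\[
\bar n\le n<64T4^jb\le768\,Nb\,4^{-b}.
\]
Hence $\varphi_j^2\le768\,bv/(\nu^2\bar n)$. Since $b\le2^b$, the same inequality gives $b\le\log_2(768N/\bar n)$. This proves \eqref{eq:main}.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:cheap}}

Each of the two recursions receives at least $\lfloor n/2\rfloor\ge n_0$ iterations of the window. So \eqref{eq:sX} holds for $l=0$, with $\lfloor n/2\rfloor$ in place of $n$. The output lies in the level-$0$ ball, and its error is at most $6\rho_0+3a^{(0)}\mathbb I\{a^{(0)}>\rho_0\}$. This gives the first bound.

By Lemma~\ref{le:geo}(b), the error is also at most that of the slow iterate plus $3a^{(0)}\mathbb I\{a^{(0)}>\rho_0\}$. By Theorem~\ref{th:base} and \eqref{eq:sX}, its limiting root mean square is at most $2\varphi_m+3\rho_m$. Finally, $\varphi_m^2\le(\mu\nu)^qv/\nu^2$.\hfill$\square$

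\section{Proof of Theorem \ref{th:low}}\label{ap:low}

Suppose that Team 1 attains $v_\star$. Put
\[
t=\sqrt{\ln\lambda},\qquad D=\sqrt{2\lambda}-t>0,\qquad\Delta=D\sqrt{v_\star/(\nu^2n)} .
\]
Take $\alpha_k=\Delta p_k\sigma_k^2/v_\star$ in Team 1 and $\alpha_k=0$ in Team 2. Then $\zs=[\Delta;0]$. In Team 1, both $\Delta$ and $\alpha_k$ lie in $[0,\Delta\sigma/\sqrt{v_\star}]$, and $\|g_k(\zs)\|=\nu|\Delta-\alpha_k|$. This gives \eqref{eq:hard}.

Let $P$ and $P'$ be the laws up to time $i_0+n$ without and with the change. Since $n\sum_k\nu^2\alpha_k^2/\sigma_k^2=D^2$,
\[
\ln\frac{dP'}{dP}=\frac{D^2}2+D\zeta
\]
where $\zeta$ is standard normal under $P'$. On the event $B=\{\zeta\le t\}$, this is at most $(D+t)^2/2=\lambda$. Moreover $P'(B)\ge1-1/(2\sqrt\lambda)$.

Let $Y=\widehat x_{i_0+n}\sqrt{\nu^2n/v_\star}$. For large $i_0$ we have $\E_PY^2\le2\varepsilon\nu^2n/v_\star=e^{-\lambda}$. Therefore $\E_{P'}[Y^2\mathbb I_B]\le1$. The triangle inequality gives
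\[
\big(\E_{P'}(Y-D)^2\big)^{1/2}\ge D\sqrt{P'(B)}-1\ge D-2
\]
which is \eqref{eq:low}.\hfill$\square$

\section{Proof of Theorem \ref{th:sharp}}\label{ap:sharp}

In this appendix $c$ may depend on $\mu,\nu,L,\tau,G,v_\star,\varsigma$. The pilot runs as before. A \emph{sprint} of length $\ell$ copies the pilot's iterates and runs \eqref{eq:rec} with step sizes $\mu_i=\mu/(1+\mu\nu i)$, $i=1,\dots,\ell$.

\subsection{Key Lemma}

\begin{lemma}[\textbf{Tail of a sprint}]\label{le:sprint}
For each $\delta>0$ there is $\lambda_0\ge2$ such that the following holds for all $\ell,\lambda\ge\lambda_0$. If a sprint lies in the window and starts at time $i_0+s$, then its final worst-agent error satisfies
\[
R_\ell\le(1+\delta)\sqrt{\frac{2v_\star\lambda}{\nu^2\ell}}+c\,e^{-\mu\nu s/4}R
\]
with probability at least $1-4e^{-\lambda}$, given $\F_{i_0}$.
\end{lemma}

\begin{proof}
\emph{Pathwise bounds.} Consider any run of \eqref{eq:rec} with step sizes $\mu_i\le\bar\mu$. Now let $e_i=\|z_{c,i}-\zs\|$ and $w_i=G+|S_i|$, and define
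\begin{equation}\label{eq:up}
u_0=6R_0,\qquad u_i=\theta u_{i-1}+6\mu_i(w_i+LR_{i-1}).
\end{equation}
As in Lemma~\ref{le:cons}, $|Z_i-\Pc Z_i|\le u_i$. Assumption~\ref{as:game} gives
\begin{equation}\label{eq:contr}
\|z-\mu_iF(z)-\zs\|\le\big(1-\mu_i\nu+\tfrac12\mu_i^2L^2\big)\|z-\zs\| .
\end{equation}
From \eqref{eq:cent}, \eqref{eq:up} and \eqref{eq:contr},
\begin{align*}
e_i&\le(1-\mu_i\nu/2)e_{i-1}+\sqrt2\mu_i(Lu_{i-1}+w_i)\\
u_i&\le(1-1/(4\tau))u_{i-1}+6\mu_i(Le_{i-1}+w_i).
\end{align*}
Hence $V_i=e_i+\nu u_i/(24L)$ obeys
\begin{equation}\label{eq:V}
V_i\le(1-\mu_i\nu/4)V_{i-1}+2\mu_iw_i
\end{equation}
with $V_0\le cR_0$ and $R_i\le cV_i$.

Apply \eqref{eq:V} first to the pilot. The initial error of the sprint is then
\[
R_0\le c(e^{-\mu\nu s/4}R+G+\Omega)
\]
where $\Omega$ is a combination of the pilot's noise magnitudes with deterministic nonnegative weights of sum at most one. By convexity, $\E_0\exp(\Omega^2/\varsigma^2)\le2$.

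Apply \eqref{eq:V} next to the sprint, and let $\Xi=R_0+\max_{i\le\ell}w_i$. We get $R_i\le c\Xi$. Since $\mu_i\le1/(\nu i)$, \eqref{eq:up} then gives $u_i\le c\Xi/(i+1)$.

\emph{The leading term.} Let $\zeta_i=(z_{c,i}-\zs)/\mu_i$, with $\mu_0=\mu$. By \eqref{eq:cent}, $\zeta_i=\chi_i-s_{c,i}$ with $\chi_i$ predictable. Since $1/\mu_i-\nu=1/\mu_{i-1}$, \eqref{eq:contr} gives
\begin{align*}
\|\chi_i\|&\le\|\zeta_{i-1}\|+\tfrac12\mu_iL^2e_{i-1}+\sqrt2Lu_{i-1}\\
&\le\|\zeta_{i-1}\|+c\Xi/i .
\end{align*}
Let $a=\sqrt{\ell+\lambda}$ and $f(\zeta)=(\|\zeta\|^2+a^2)^{1/2}$. This is an increasing $1$-Lipschitz function of $\|\zeta\|$, and its Hessian is at most $I/a$. Therefore
\[
f(\zeta_i)\le f(\zeta_{i-1})+\frac{c\Xi}i-\nabla f(\chi_i)^\top s_{c,i}+\frac{|S_i|^2}{a}.
\]
Sum over $i$ and use $\nu\ell R_\ell\le\|\zeta_\ell\|+\nu\ell u_\ell$:
\begin{equation}\label{eq:sum}
\nu\ell R_\ell\le\mathcal M+a+\frac1a\sum_{i\le\ell}|S_i|^2+c\,\Xi\ln\ell
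\end{equation}
where $\mathcal M=-\sum_{i\le\ell}\nabla f(\chi_i)^\top s_{c,i}$.

The vectors $\nabla f(\chi_i)$ are predictable and have norm at most one. By Assumption~\ref{as:sg} and the exponential Markov inequality, each of the following bounds fails with probability at most $e^{-\lambda}$:
\begin{gather*}
\mathcal M\le\sqrt{2v_\star\ell\lambda},\qquad\sum_{i\le\ell}|S_i|^2\le\varsigma^2(\ell+\lambda),\\
\max_{i\le\ell}|S_i|^2\le\varsigma^2(\lambda+\ln2\ell),\qquad\Omega^2\le\varsigma^2(\lambda+1).
\end{gather*}
When all four hold, \eqref{eq:sum} gives
\begin{multline*}
R_\ell\le\sqrt{\frac{2v_\star\lambda}{\nu^2\ell}}+\frac c\ell\Big(\sqrt{\ell+\lambda}+\sqrt{\lambda+\ln\ell}\,\ln\ell\Big)\\
+c\,e^{-\mu\nu s/4}R .
\end{multline*}
The ratio of the second term to the first tends to zero as $\min\{\ell,\lambda\}\to\infty$.
\end{proof}

\subsection{Main Proof}

\emph{The algorithm.} Fix $\delta\le1/8$. Let $\ell_0=\lceil\max\{\lambda_0,1/\delta\}\rceil$ and $\ell_{j+1}=\lceil(1+\delta)\ell_j\rceil$, and let $m$ be the last index with $\ell_m\le N$. For each $j\le m$, launch a sprint of length $\ell_j$ every $\lceil\delta\ell_j\rceil$ iterations. At most $1+1/\delta$ sprints per level are active at once.

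The center $o_{k,j}$ is agent $k$'s final iterate in the latest completed sprint of level $j$. The radius is
\[
r_j=b_j\sqrt{\lambda_0+(1+\delta)\ln\frac N{\ell_j}},\qquad b_j=(1+\delta)\sqrt{\frac{2v_\star}{\nu^2\ell_j}} .
\]
The output is formed by the projections of \textbf{ATC-MP}.

\emph{The error.} Suppose $\bar n\ge2\ell_0$, and let $j$ be the largest index with $\ell_j\le(1-3\delta)\bar n$. Then $\ell_j\ge(1-3\delta)\bar n/(1+2\delta)$. The sprints that define the centers of levels $l\le j$ began at most $(1+2\delta)\ell_j\le(1-\delta)n$ iterations ago. Lemma~\ref{le:sprint} thus applies to them with $s\ge\delta n$.

Put $\Theta=c\,e^{-\mu\nu\delta n/4}R$ and $Y_l=(\max_k\|o_{k,l}-\zs\|-\Theta)_+$. For $\lambda\ge\lambda_0$, the event $Y_l^2>b_l^2\lambda$ has probability at most $4e^{-\lambda}$. Integrating this tail gives $\E_0Y_j^2\le b_j^2(\lambda_0+4)$ and
\begin{align*}
\E_0(Y_l-r_l)_+^2&\le\E_0(Y_l^2-r_l^2)_+\\
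&\le4b_l^2(\ell_l/N)^{1+\delta}\le\frac cN(\ell_l/N)^\delta .
\end{align*}
The lengths $\ell_l\le N$ grow geometrically. Hence the square roots of the last bounds add up to at most $c_\delta/\sqrt N$, where $c_\delta$ may also depend on $\delta$. By Lemma~\ref{le:geo}(c) and Minkowski's inequality, the left side of \eqref{eq:sharp} is at most
\[
r_j+b_j\sqrt{\lambda_0+4}+\frac{c_\delta}{\sqrt N}+(j+1)\Theta .
\]
Here $j+1\le n$, and
\[
r_j\le(1+O(\delta))\sqrt{\frac{2v_\star\ln(N/\bar n)}{\nu^2\bar n}}+\frac{c_\delta}{\sqrt{\bar n}} .
\]
Taking $\delta$ to be a small multiple of $\eta$ proves \eqref{eq:sharp}.\hfill$\square$

\end{document}
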